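# Tight Convergence of Distributed Momentum Methods with Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication momentum can save when $M$ workers run an optimizer locally and periodically average its state. With condition number $\kappa$, *Local* SGD needs $\kappa M$ rounds for linear speedup, and the existing analysis of *Local* SGD with momentum (SGDM) gives the same number. We prove that optimally tuned *Local* SGDM needs $\tilde\Theta(\min\{\sqrt{\kappa M},\kappa^{2/3}M^{1/3}\})$ rounds. The lower bound covers every constant tuning of heavy-ball, Nesterov and quasi-hyperbolic momentum. It also shows that the known drift terms of FedAc are tight and that FedAc is not min-max optimal. Nesting $\nu$ momentum buffers improves the dependence on $M$ to $M^{1/(2\nu+1)}$, which is again tight. The upper bound extends to *Local* Adam on weakly convex objectives.

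## 1 Introduction

Suppose $M$ workers minimize a common function $f$, each taking $K$ stochastic gradient steps in each of $R$ communication rounds. Let $T=KR$. If $f$ is $L$-smooth and $\mu$-strongly convex and the gradient variance is $\sigma^2$, one worker reaches error about $\varepsilon_1:=\sigma^2/(\mu T)$. The goal is *linear speedup*, meaning error $\tilde O(\varepsilon_1/M)$, with as few rounds as possible.

Cheng & Glasgow (2025) showed that the guarantees of *Local* SGDM and *Local* Adam can improve on those of their minibatch versions. Their rate for *Local* SGDM is $\tilde O(\varepsilon_1(1/M+\kappa/R))$, where $\kappa=L/\mu$. This leaves two questions.

First, the rate equals that of *Local* SGD, and its dependence on the momentum parameter $\beta$ worsens as $\beta\to1$. Does momentum help at all? Second, the rate beats a single worker only when $R\gtrsim\kappa$, where minibatching already gives linear speedup. Can local updates beat both baselines at once?

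We answer both questions positively and find the exact size of the gain.

- Theorem 1 shows that *Local* SGDM with long momentum memory has error $\tilde O(\varepsilon_1(1/M+\min\{1,\kappa/R^2,\kappa^2/R^3\}))$. Heavy-ball momentum therefore reduces the number of rounds at least quadratically, although it cannot accelerate sequential optimization.
- Theorem 2, our main result, is a matching lower bound for all constant tunings of a family that includes heavy ball, Nesterov's method and FedAc.
- Theorem 4 shows that $\nu$ nested buffers pass this barrier, and gives the optimal exponent for every $\nu$.
- Theorem 5 carries the savings over to *Local* Adam.

| Method | Rounds for linear speedup (large $M$, up to logarithms) |
|---|---|
| *Local* SGD, or *Local* SGDM with $1-\beta\ge1/K$ | at least $\kappa M$ |
| *Minibatch* SGDM | at least $\kappa$ |
| *Local* SGDM, or the best one-buffer method | exactly $\min\{\sqrt{\kappa M},\kappa^{2/3}M^{1/3}\}$ |
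| $\nu$ nested buffers, $\kappa$ fixed | exactly $M^{1/(2\nu+1)}$ |

The main technical tool converts unbiased noise into an adversarial gradient bias, whose sign can be chosen separately in each round. We use it to drive the momentum at its resonant frequency.

### 1.1 Organization

Sections 2 and 3 cover earlier work and the model. Section 4 states the theorems and Section 5 explains the ideas. Full proofs are in the appendices.

### 1.2 Notation

Both a bar and $\mathbb E_m$ denote the average over workers, and $\mathbb E_t$ is expectation conditional on the gradients before step $t$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\nu$. A tilde hides powers of $\iota:=\log(e+LD^2M/\varepsilon_1)$, where $D$ bounds the initial distance to the minimizer.

## 2 Related Work

**Local SGD.** Woodworth et al. (2020) analyzed *Local* SGD. Glasgow et al. (2022) proved a matching convex lower bound through the bias that noise creates on non-quadratic functions. Our construction starts from that idea. Woodworth et al. (2021) showed that, among all algorithms, the better of accelerated minibatch and single-worker SGD is near-optimal.

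**Local momentum.** FedAc (Yuan & Ma, 2020) is a four-parameter Nesterov-type method. Its two tunings have drift terms $\varepsilon_1\kappa/R^2$ and $\varepsilon_1\kappa^2/R^3$. Theorem 1 obtains both from one tuning of plain heavy ball. Its proof borrows their use of two potentials: the average loss and the loss of the average. Woodworth et al. (2021) and Patel (2025) ask whether accelerated *Local* SGD is min-max optimal. Theorem 2 gives a negative answer in the strongly convex setting.

Slowly moving query points (Dahan & Levy, 2024) and slow momentum (Iacob et al., 2025) have already been proposed as ways to reduce drift. We know of no earlier matching lower bound for a local momentum method.

**Centralized momentum.** Our Lyapunov function builds on Ghadimi et al. (2015). Goujaud et al. (2023) disproved heavy-ball acceleration using cycles, which we adapt in Proposition 3. The accumulation of gradient errors under acceleration is studied by Devolder et al. (2014). For weak convexity we use Moreau envelopes, following Davis & Drusvyatskiy (2019), Mai & Johansson (2020) and Cheng & Glasgow (2025).

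## 3 Problem Setup

A *local method of depth $\nu$* has constant parameters $\eta^{(i)}\ge0$ and $\beta^{(i)}\in[0,1)$. Every worker starts at $x_0$ with zero buffers. It draws a stochastic gradient $g_t=:u_t^{(0)}$ at its current point and updates
$$u_t^{(i)}=\beta^{(i)}u_{t-1}^{(i)}+(1-\beta^{(i)})u_t^{(i-1)}\quad(1\le i\le\nu),\qquad x_{t+1}=x_t-\sum_{i=0}^\nu\eta^{(i)}u_t^{(i)}.\tag{3.1}$$
After every $K$ steps, the iterates and buffers are replaced by their averages. We write $x_t^m$ for the point that worker $m$ queries at time $t$. The output is $\bar x_T$.

Depth zero is *Local* SGD. Depth one can be written, with $a,b\ge0$ and $\theta:=1-\beta$, as
$$p_{t+1}=\beta p_t-ag_t,\qquad x_{t+1}=x_t+p_{t+1}-bg_t.\tag{3.2}$$
This is quasi-hyperbolic momentum, and it contains the following methods.

- *Local* SGDM with step size $\eta$ has $a=\eta\theta$ and $b=0$.
- Nesterov's method has $a=\beta b$.
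- FedAc with parameters $\alpha',\beta'\ge1$ and $\gamma'\ge\eta'\ge0$ has $x=w^{\rm md}$, $b=\eta'$, $a=(\gamma'-\eta')/\beta'$ and $\beta=(1-1/\alpha')(1-1/\beta')$. It returns $\bar x_T-\bar p_T$.

*Minibatch* SGDM takes $R$ heavy-ball steps with batch size $MK$.

### 3.1 Assumptions

**Assumption 1 (Noise).** The oracle $g(x;\xi)$ uses independent samples, is unbiased, and satisfies $\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 2 (Strong convexity).** $f$ is $C^2$, $\mu I\preceq\nabla^2f\preceq LI$, and $\|x_0-x_*\|\le D$.

Let $\mathrm{Err}$ be a method's largest expected suboptimality under these two assumptions, over all dimensions.

## 4 Main Results

### 4.1 Local SGDM

**Theorem 1 (Upper bound).** *If $\eta L\le1/4$ and $\theta=\eta\mu$, then* Local *SGDM satisfies*
$$\mathrm{Err}\lesssim LD^2e^{-\theta T/6}+\eta\sigma^2\Big(\frac1M+\min\{1,\kappa(\theta K)^2,\kappa^2(\theta K)^3\}\Big).$$
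*In particular, if $T\ge24\kappa\iota$, the choice $\theta=6\iota/T$ gives*
$$\mathrm{Err}\lesssim\iota^4\,\mathcal E,\qquad\mathcal E:=\varepsilon_1\Big(\frac1M+\min\Big\{1,\frac\kappa{R^2},\frac{\kappa^2}{R^3}\Big\}\Big).$$

**Theorem 2 (Lower bound).** *Let $K$ and $\kappa$ exceed an absolute constant. For all $a,b\ge0$ and $\beta\in[0,1)$, method (3.2) satisfies*
$$\mathrm{Err}\gtrsim\min\{\mu D^2,\mathcal E\}.$$
*If $\theta K\ge1$, then $\mathrm{Err}\gtrsim\min\{\mu D^2,\varepsilon_1,\varepsilon_1\kappa/R\}$. Both bounds also hold for the output $\bar x_T-\bar p_T$.*

The two theorems match whenever $\mu D^2\ge\varepsilon_1$. The second bound shows that momentum saves communication only if its memory $1/\theta$ is longer than a round. This explains why no gain appears in the regime $\theta=\Omega(1)$ considered by Cheng & Glasgow (2025).

Accelerated minibatch SGD has linear speedup with $R=\tilde O(\sqrt\kappa)$ (Ghadimi & Lan, 2013). At that $R$, every method (3.2) is worse by a factor $\tilde\Omega(M)$, so none is min-max optimal.

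We also prove a lower bound for the minibatch baseline.

**Proposition 3.** *There is an absolute $c>0$ such that, for $R\le c\kappa$, every constant tuning of* Minibatch *SGDM has $\mathrm{Err}\gtrsim\mu D^2/R^{10}$.*

Take $\mu D^2=\kappa^{10}\varepsilon_1$, which affects Theorem 1 only through $\iota$. For $1\ll M\ll\kappa$ and $R=\tilde\Theta(\sqrt{\kappa M})$, *Local* SGDM then has linear speedup. No tuning of *Minibatch* SGDM, single-worker SGDM or *Local* SGD does.

### 4.2 Nested Momentum

**Theorem 4.** *Fix $\nu\ge1$. Let $K$ and $\kappa$ exceed a constant depending on $\nu$, and let $\mu D^2\ge\varepsilon_1$ and $T\ge24\nu\kappa^2\iota$. Then*
$$\varepsilon_1\Big(\frac1M+\frac1{R^{2\nu+1}}\Big)\lesssim\inf_{\text{depth }\nu}\mathrm{Err}\le C_{\kappa,\nu}\cdot\tilde O\Big(\varepsilon_1\Big(\frac1M+\frac1{R^{2\nu+1}}\Big)\Big).$$

The known round complexities $M$ for *Local* SGD and $M^{1/3}$ for FedAc are thus the first two terms of the tight sequence $M,M^{1/3},M^{1/5},\dots$

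### 4.3 Local Adam

Each worker now runs
$$u_t=\beta u_{t-1}+\theta g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\frac{\eta u_t}{\sqrt{1+v_t/\lambda^2}},$$
from zero buffers, and $x,u,v$ are averaged every $K$ steps. This is Algorithm 1 of Cheng & Glasgow (2025), with step size $\lambda\eta$ and inactive clipping. Define
$$H_t=\mathrm{diag}\sqrt{1+\bar v_{t-1}/\lambda^2},\qquad z_t=\bar x_t-\tfrac{\eta\beta}\theta H_t^{-1}\bar u_{t-1},\qquad f^H(z)=\min_y\{f(y)+4\tau\|z-y\|_H^2\}.$$

**Theorem 5.** *Let Assumption 1 hold, with $\|g\|_\infty\le G_\infty$ almost surely. Let $-\tau I\preceq\nabla^2f\preceq LI$ with $0<\tau\le L$, let $f(x_0)-\inf f\le\Delta$, and put $\kappa=L/\tau$. There is an absolute $c>0$ such that, if*
$$\theta=96\eta\tau\le c\min\Big\{\frac1\kappa,\frac1{K\sqrt\kappa}\Big\},\qquad(1-\beta_2)G_\infty^2\le c\theta\lambda^2,$$
*then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f^{H_t}(z_t)\|^2_{H_t^{-1}}\lesssim\frac{\tau\Delta}{\theta T}+\theta\sigma^2\Big(\frac1M+\min\{\kappa(\theta K)^2,\kappa^2(\theta K)^3\}\Big).$$

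Let $n=\sqrt{\tau\Delta MT}/\sigma$ and $\theta=n/T$. The bound is $O(\sqrt{\tau\Delta\sigma^2/(MT)})$ once $T\gtrsim n\kappa$ and
$$R\gtrsim n\min\{\sqrt{\kappa M},\kappa^{2/3}M^{1/3}\}.$$
At the same envelope scale, Theorem D.2 of Cheng & Glasgow (2025) needs $R\gtrsim n\kappa^2M$, and their minibatch bound needs $R\gtrsim n\kappa$. Their results hold with high probability and allow unbounded gradients, which ours do not.

Taking $\tau=L$ covers smooth non-convex objectives. The left side then controls $\|\nabla f(z_t)\|^2_{H_t^{-1}}$, and the round count falls from $nM$ to $nM^{1/3}$.

## 5 Proof Sketch

### 5.1 Contraction

When $\theta K\ll1$, a new gradient has delivered only a fraction $\theta K$ of its total effect by the end of the round. The rest is applied after averaging. The distance $s$ between workers is therefore smaller than in *Local* SGD by a factor $\theta K$.

### 5.2 Descent

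The price of long memory is weak damping. We show that drift adds energy $O(Ls^2)$ per round rather than per step. This energy accumulates over about $R$ rounds. A second argument treats drift as a force of size $Ls$ and bounds the accumulation by $\kappa$. The resulting error is $Ls^2\min\{R,\kappa\}$.

### 5.3 Resonance

For the lower bound, each round puts noise into a fresh coordinate. A worker that drifts along this coordinate feels a force in another coordinate, with a sign of our choice. A gating function lets the newest coordinate override all older ones while keeping the Hessian bounded. We choose the signs to follow the natural oscillation of the method, which produces the accumulation factor $\min\{R,\kappa\}$.

## 6 Conclusion

Synchronized momentum with long memory reduces communication polynomially, and its nesting depth determines the optimal exponent of $M$. Our lower bounds concern constant parameters and the final iterate, and they use state-dependent noise. The optimal dependence on $\kappa$ for $\nu\ge2$, and a lower bound matching Theorem 5, remain open.

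## A Proof of Local SGDM

We prove Theorem 1. Translate so that $x_*=0$ and $f_*=0$. Let $q_t^m=-(\eta/\theta)u_{t-1}^m$, taken before averaging, with $q_0=0$ and $x_{-1}=x_0$. Then
$$\bar q_{t+1}=\beta\bar q_t-\eta\bar g_t,\qquad\bar x_t=\bar x_{t-1}+\theta\bar q_t,$$
and $z_t:=\bar x_t+\beta\bar q_t$ satisfies $z_{t+1}=z_t-\eta\bar g_t$. Define $\rho=\eta\theta LK^2$ and
$$G_t=\mathbb E_m\nabla f(x_t^m),\quad F_t=\mathbb E_mf(x_t^m),\quad s_t^2=\mathbb E_m\|x_t^m-\bar x_t\|^2,\quad w_t^2=\mathbb E_m\|q_t^m-\bar q_t\|^2.$$

**Lemma A.1 (Contraction).** *If $\rho\le1/2$, then $\mathbb Ew_t^2\le4\eta^2\sigma^2K$ and $\mathbb Es_t^2\le4(\theta K)^2\eta^2\sigma^2K$.*

*Proof.* For $rK<t\le rK+K$,
$$q_t^m-\bar q_t=-\eta\sum_{j=rK}^{t-1}\beta^{t-1-j}(g_j^m-\bar g_j).$$
The noise terms are martingale differences, and the dispersion of the true gradients is at most $Ls_j$. Hence
$$\|w_t\|_{L^2}\le\eta\sigma\sqrt K+\eta L\sum_{j=rK}^{t-1}\|s_j\|_{L^2}.\tag{A.1}$$
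Also $s_t\le\theta\sum_{rK<j\le t}w_j$. So $\max\|w_t\|_{L^2}\le\eta\sigma\sqrt K+\rho\max\|w_t\|_{L^2}$, which gives both claims. ∎

**Lemma A.2.** *For every $t$,*
$$\theta\langle G_t,\bar q_t\rangle\ge F_t-F_{t-1}-\theta Ls_tw_t,\qquad\theta\langle G_t,\bar q_t\rangle\ge f(\bar x_t)-f(\bar x_{t-1})-\theta Ls_t\|\bar q_t\|.$$

*Proof.* The second inequality follows from convexity and $\|G_t-\nabla f(\bar x_t)\|\le Ls_t$. If $K\mid t$, it implies the first, because $s_t=0$, $F_t=f(\bar x_t)$ and $f(\bar x_{t-1})\le F_{t-1}$. Otherwise,
$$F_t-F_{t-1}\le\theta\,\mathbb E_m\langle\nabla f(x_t^m),q_t^m\rangle=\theta\langle G_t,\bar q_t\rangle+\theta\,\mathbb E_m\langle\nabla f(x_t^m)-\nabla f(\bar x_t),q_t^m-\bar q_t\rangle,$$
and Cauchy–Schwarz finishes the proof. ∎

**Descent.** Let $A_t=\|z_t\|^2+\|\bar q_t\|^2$. Expanding both squares gives
$$\mathbb E_tA_{t+1}\le A_t-\theta\|\bar q_t\|^2-2\eta\langle G_t,\bar x_t\rangle-4\eta\beta\langle G_t,\bar q_t\rangle+2\eta^2(\|G_t\|^2+\sigma^2/M).$$
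Strong convexity and smoothness give $\langle G_t,\bar x_t\rangle\ge F_t+\frac\mu2\|\bar x_t\|^2-Ls_t^2$ and $\|G_t\|^2\le2LF_t$. Since $\eta L\le1/4$ and $\theta=\eta\mu$,
$$\mathbb E_tA_{t+1}\le A_t-\theta(\|\bar q_t\|^2+\|\bar x_t\|^2)-\eta F_t-4\eta\beta\langle G_t,\bar q_t\rangle+2\eta Ls_t^2+2\eta^2\sigma^2/M.\tag{A.2}$$

Let $\Phi_t$ be either $F_t$ or $f(\bar x_t)$, so that $0\le\Phi_t\le F_t$. Put $V_t=A_t+(4\beta+\theta)\Phi_{t-1}/\mu$. Note that $A_t\le6\|\bar x_t\|^2+3\|\bar q_t\|^2$ and $4\beta\le(1-\theta/4)(4\beta+\theta)$. Inserting the corresponding inequality of Lemma A.2 into (A.2) yields
$$\mathbb E_tV_{t+1}\le(1-\theta/6)V_t+2\eta^2\sigma^2/M+2\eta Ls_t^2+\begin{cases}4\eta Ls_tw_t,&\Phi_t=F_t,\\8\eta^2L^2s_t^2/\theta,&\Phi_t=f(\bar x_t).\end{cases}$$
The second case uses $4\eta Ls_t\|\bar q_t\|\le\frac\theta2\|\bar q_t\|^2+8\eta^2L^2s_t^2/\theta$.

Suppose $\rho\le1/2$. By Lemma A.1 and $\theta K\le\min\{1,\eta LK\}$, the better choice of $\Phi$ has expected additive error
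$$O\big(\eta^2\sigma^2(1/M+\rho\min\{1,\eta LK\})\big).$$
Here $\rho=\kappa(\theta K)^2$ and $\eta LK=\kappa\theta K$. Unroll the recursion through one fictitious extra step. The theorem follows from $f(\bar x_T)\le\mu V_{T+1}$ and $\mu V_0\le3LD^2$.

Suppose $\rho>1/2$. The minimum in the theorem is then at least $1/3$. Apply (A.2) with $M=1$ and $s_t=0$ to each worker separately, using its momentum $\hat q_t^m$ after averaging. The point $x_t^m-\theta\hat q_t^m$ is either $x_{t-1}^m$ or $\bar x_{t-1}$, so convexity gives
$$\theta\,\mathbb E_m\langle\nabla f(x_t^m),\hat q_t^m\rangle\ge F_t-F_{t-1}.$$
Synchronization does not increase the average of the workers' potentials $A_t^m$, because they are convex in the state. The same recursion therefore holds with $\mathbb E_mA_t^m$ in place of $A_t$ and additive error $2\eta^2\sigma^2$. ∎

## B Proof of the Lower Bounds

### B.1 Preliminaries

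In (3.1), a gradient $g_j$ contributes $-\varphi(t-j)g_j$ to $x_t$, where
$$\varphi(k)=\sum_{i=0}^\nu\eta^{(i)}\,\mathbb P(X_1+\dots+X_i\le k-1).$$
The $X_i$ are independent, with $\mathbb P(X_i=j)=(1-\beta^{(i)})(\beta^{(i)})^j$ for $j\ge0$. The function $\varphi$ is nondecreasing and $\varphi(0)=0$. For integers $l\ge1$,
$$\varphi(lk)\le l^\nu\varphi(k).\tag{B.1}$$
Indeed, $\sum X_i\le lk-1$ implies $\sum\lfloor X_i/l\rfloor\le k-1$, and $\mathbb P(\lfloor X_i/l\rfloor=j)\le l\,\mathbb P(X_i=j)$.

**Lemma B.1.** *Consider the noiseless function $hx^2/2$ with $x_0=D$. If $hT\varphi(T)\le1/4$ or $h\varphi(1)\ge2^{\nu+3}$, then $|x_t|\ge2D/3$ for all $t\le T$.*

*Proof.* We have $x_t=x_0-h\sum_{j<t}\varphi(t-j)x_j$. In the first case, induction gives $|x_t-x_0|\le D/3$.

In the second case, let $Q=3\cdot2^\nu$ and suppose $|x_j|\ge Q|x_{j-1}|$ for $0<j<t$. By (B.1), $\varphi(k)\le2^{\nu(k-1)}\varphi(1)$. Therefore
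$$|x_t|\ge h\varphi(1)|x_{t-1}|\Big(1-\sum_{k\ge1}3^{-k}\Big)-|x_0|\ge Q|x_{t-1}|.\qquad∎$$

Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi(y)=1$ for $|y|\ge1$. Since $\chi\ge0$ and $\chi''$ is bounded, $\chi'^2\lesssim\chi$.

**Lemma B.2 (Gating).** *Let $h_1,\dots,h_d$ and their first two derivatives be bounded by $1$, and put*
$$W(x,y)=\sum_ih_i(x)\chi(y_i)\prod_{j>i}(1-\chi(y_j)).$$
*Then $|\partial_xW|\le1$ and $\|\nabla^2W\|\le C_W$, where $C_W$ does not depend on $d$.*

*Proof.* Toss independent coins with success probabilities $\chi_i=\chi(y_i)$. Then $W$ is the mean of $h_I(x)$, where $I$ is the last success and the value is zero if there is none. So $|\partial_xW|,|\partial_x^2W|\le1$.

Put $Q_i=\prod_{j>i}(1-\chi_j)$ and, for $i<k$, $Q_{ik}=\prod_{j>i,\,j\ne k}(1-\chi_j)$. Since $W$ is multilinear in the $\chi_i$,
$$|\partial_{y_i}^2W|\le2|\chi_i''|,\qquad|\partial_x\partial_{y_i}W|\le2|\chi_i'|Q_i,\qquad|\partial_{y_i}\partial_{y_k}W|\le2|\chi_i'\chi_k'|Q_{ik}.$$
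Now $\chi_iQ_i$ is the probability that $i$ is the last success. Likewise, $\chi_i\chi_kQ_{ik}$ is the probability that $i,k$ are the last two. Each family sums to at most one. Hence the diagonal of the Hessian is bounded, and its off-diagonal part has bounded Frobenius norm. ∎

Suppose a coordinate starts at zero and worker $m$ observes the partial derivative $\ell x_t^m-e_t^m$. We call $e_t^m$ the *force*. The state recursion is linear and commutes with averaging, so
$$x_t^m=\sum_{j<t}\psi(t-j)\tilde e_j,\qquad\psi(k)=\varphi(k)-\ell\sum_{0<j<k}\varphi(k-j)\psi(j).\tag{B.2}$$
Here $\tilde e_j=\bar e_j$ for completed rounds and $\tilde e_j=e_j^m$ for the current round.

### B.2 Drift as an Adversarial Bias

Let $\alpha=2^{-\nu-3}$. Below, $c_0$ is a sufficiently small constant and $n_0$ is a sufficiently large one, chosen after $c_0$.

**Lemma B.3.** *Let $2\mu\le\ell\le\Lambda\le L/2$ and $n_0\le n\le K$, with $0<\Lambda n\varphi(n)\le c_0$. Let $N\le T$ be a multiple of $n$, with $n=K$ or $N=n$. Put $\Psi=\max_{k\le N}|\psi(k)|$ and assume*
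$$\text{(i)}\ \sum_{i=1}^{N/n}\Big|\sum_{k=(i-1)n+1}^{in}\psi(k)\Big|\ge\alpha N\Psi,\qquad\text{(ii)}\ \sum_{k=1}^N|\psi(k)-\psi(k-1)|\le\frac1{\ell n}.$$
*Then $\mathrm{Err}\gtrsim\Lambda\sigma^2n\varphi(n)^2(\ell N\Psi)^2$.*

*Proof.* Split the last $N$ steps into consecutive windows of length $n$. Each window lies within one round. Let $\varsigma_r\in\{\pm1\}$ be the sign of $\sum_t\psi(T-t)$ over window $r$.

*The function.* Choose constants $P\in\mathbb N$ and $0<\gamma\le1/(2C_W)$ with $\pi/P+\gamma\le\alpha/4$. Put
$$s=\sigma\varphi(n)\sqrt n,\qquad s_0=c_1s,\qquad\varrho=s_0\sqrt{\Lambda/\ell},$$
where the constant $c_1$ is chosen below, before $c_0$. Index the coordinates of $y$ lexicographically by pairs $(r,k)$, where $r$ is a window and $1\le k\le P$. Use $h_{r,k}(x)=-\varsigma_r\sin(x-2\pi k/P)$ in Lemma B.2, and set
$$f(x,y,z)=\frac\ell2x^2+\frac\Lambda2\|y\|^2+\frac{\ell'}2z^2+\gamma\Lambda s_0^2\,W(x/\varrho,y/s_0),$$
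with $\ell'\in[\mu,L]$. The starting point is $(0,0,D)$.

In the variables $(x/\varrho,y/s_0)$, the first two terms have Hessian $\Lambda s_0^2I$. So the $(x,y)$-Hessian of $f$ lies between $\frac12$ and $\frac32$ times $\mathrm{diag}(\ell,\Lambda I)$. Assumption 2 holds, the minimizer is the origin, and $f-f_*\ge\ell x^2/4$.

The force on $x$ is at most $A:=\gamma\ell\varrho$ in magnitude, and it vanishes when $y=0$. Also $\partial_{y_i}f=0$ when $y_i=0$, so $|\partial_{y_i}f|\le\frac32\Lambda|y_i|$.

*The oracle.* The coordinate $z$ is noiseless. Since $\varphi(1)>0$, its value $z_t$ is a polynomial of degree exactly $t$ in $\ell'$. Choose $\ell'$ so that $z_0,\dots,z_{T-1}$ are distinct. The oracle can then read $t$ from the query point.

Outside the windows, the oracle adds no noise. In window $r$, it adds $\mathcal N(0,\sigma^2)$ noise to one coordinate of block $r$. If exactly one coordinate of that block is nonzero, it uses that one. Otherwise it uses the $(r,k)$ for which $2\pi k/P$ is nearest to $x/\varrho$ modulo $2\pi$. Assumption 1 holds.

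Almost surely, a worker uses a single coordinate $(r,k)$ throughout window $r$. During that window, the rest of block $r$ and all later blocks stay zero.

*The selected coordinate is usually large.* Let $Y_j$ be its value $j$ steps into the window, and let $\tilde Y_j$ be the direct contribution of the Gaussian noise. Then $\|\tilde Y_j\|_{L^2}\le s$ and
$$\|Y_j-\tilde Y_j\|_{L^2}\le\tfrac32\Lambda n\varphi(n)\max_{i<j}\|Y_i\|_{L^2}.$$
By induction, $\|Y_j\|_{L^2}\le2s$ and $\|Y_j-\tilde Y_j\|_{L^2}\le3c_0s$.

For $j\ge\alpha n/32$, (B.1) gives $\operatorname{Var}\tilde Y_j=\sigma^2\sum_{i\le j}\varphi(i)^2\gtrsim s^2$. The Gaussian density bound and Markov's inequality then give
$$\mathbb P(|Y_j|<s_0)\le O(c_1)+(3c_0/c_1)^2\le\alpha/16,$$
on choosing first $c_1$ and then $c_0$ small. At most $\alpha n/16$ steps have $j<\alpha n/32$. So this probability averages to at most $\alpha/8$ over the window.

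*The force has the chosen sign.* By (B.2) and (ii), a worker's $x$ moves by at most $A/\ell=\gamma\varrho$ within a window. When $|Y_j|\ge s_0$, only the selected term of $W$ survives. The force is then $\varsigma_rA\cos(x/\varrho-2\pi k/P)$, which is within $\alpha A/4$ of $\varsigma_rA$. In all cases it is within $2A$ of that value.

Thus $\mathbb E|\bar e_t-\varsigma_rA|$ averages to at most $\alpha A/2$ over each window. By (B.2) and (i), the first coordinate of the output satisfies
$$\mathbb E\bar x_T\ge\alpha AN\Psi/2.\tag{B.3}$$
Hence $\mathrm{Err}\gtrsim\ell(AN\Psi)^2=\gamma^2\Lambda s_0^2(\ell N\Psi)^2$. ∎

### B.3 Lower Bound for Every Depth

**Statistical term.** Take $f(x)=\frac\mu2(x\mp x_*)^2$ with $\mathcal N(0,\sigma^2)$ noise, $x_0=0$ and $x_*=\min\{D,\sigma/(2\mu\sqrt{MT})\}$. The two transcripts have KL divergence at most $1/2$. Le Cam's two-point bound gives $\mathrm{Err}\gtrsim\min\{\mu D^2,\varepsilon_1/M\}$ for any output.

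It remains to prove the drift terms. Let $U=1/(\mu T)$ and $B=\varphi(K)$. By Lemma B.1, either $\mathrm{Err}\gtrsim\mu D^2$ or
$$\varphi(T)\ge U/4,\qquad\text{and hence}\qquad B\ge U/(4R^\nu).\tag{B.4}$$
Assume (B.4) from now on.

**Constant force.** Take $\ell=\Lambda$, and suppose
$$\Lambda N\varphi(N)\le c_0<2\Lambda N\varphi(2N).\tag{B.5}$$
By (B.2), $|\psi(k)-\varphi(k)|\le c_0\Psi$ for $k\le N$, so $\Psi=(1+O(c_0))\varphi(N)$. By (B.1), $\sum_{k\le N}\varphi(k)\ge2^{-\nu-1}N\varphi(N)$, which gives (i). Differencing (B.2) bounds the sum in (ii) by $\varphi(N)(1+\ell N\Psi)\le2\varphi(N)$, which gives (ii). Finally, $\ell N\Psi\gtrsim c_0$ by (B.1) and (B.5). Lemma B.3 yields
$$\mathrm{Err}\gtrsim\Lambda\sigma^2n\varphi(n)^2.\tag{B.6}$$

**Case $2\mu KB>c_0$.** Let $n<K$ be the largest integer with $2\mu n\varphi(n)\le c_0$. If $n<n_0$, then (B.1) gives $L\varphi(1)\ge\kappa c_0/(2n_0^{\nu+1})$. For large $\kappa$, Lemma B.1 then gives $\mathrm{Err}\gtrsim LD^2$. Otherwise, (B.5) holds with $\Lambda=2\mu$ and $N=n$, and (B.6) gives $\mathrm{Err}\gtrsim\sigma^2/(\mu n)\ge\varepsilon_1$.

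**Case $2\mu KB\le c_0$.** Put $n=K$ and $\Lambda=\min\{L/2,c_0/(KB)\}\ge2\mu$. Let $N$ be the largest multiple of $K$ with $\Lambda N\varphi(N)\le c_0$. Then (B.5) holds, and $N<T$ by (B.4). Hence
$$\mathrm{Err}\gtrsim\delta:=\sigma^2B\cdot\Lambda KB.\tag{B.7}$$
By (B.4), $\delta\gtrsim\varepsilon_1R^{-2\nu-1}$. This proves the lower bound in Theorem 4.

### B.4 Proof of Theorem 2

Now $\nu=1$ and $\varphi(k)=b+a(1-\beta^k)/\theta$. Only the last case above remains, and we keep its $\Lambda$.

If $B\ge c_0U/16$, then $\delta\gtrsim\varepsilon_1\min\{1,\kappa/R\}$, which suffices. This includes $\theta K\ge1$, because then $B\ge\varphi(T)/2$.

**Choice of parameters.** Assume $B<c_0U/16$, and let $N_1=\min\{T,c_0/\theta\}$. Since $b\le B$ and $\varphi(T)\le b+a\min\{T,1/\theta\}$, (B.4) gives $aN_1\ge c_0U/8$.

We have $N_1\ge K$. Otherwise $\theta K>c_0$, and $B\ge a(1-e^{-c_0})/\theta\ge aN_1/2$, a contradiction. Now set
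$$N=K\lfloor N_1/K\rfloor,\qquad\ell=\min\{\Lambda,c_0/(BN)\},\qquad\omega=\sqrt{a\ell}.$$
These choices give
$$\ell\ge2\mu,\quad aN\gtrsim U,\quad aK\le2B,\quad\theta N\le c_0,\quad(a+b)\ell N\le c_0,\quad(\omega K)^2\le2c_0.$$

**Resonance.** We claim that
$$\mathrm{Err}\gtrsim\delta\,(\omega N)^2.\tag{B.8}$$
If $\omega N\le\pi$, this follows from (B.7). Suppose $\omega N>\pi$.

We have $\psi(k)=x_k$, where $(x_k,p_k)$ follows (3.2) with $g_k=\ell x_k$, starting from $(x_1,p_1)=(a+b,a)$. Put $\zeta_k=x_k+ip_k/\omega$. Direct substitution gives
$$|\zeta_{k+1}-(1-i\omega)\zeta_k|\le(2\theta+(a+b)\ell)|\zeta_k|.$$
Since $|1-i\omega-e^{-i\omega}|\le a\ell/2$, we get $|\zeta_{k+1}-e^{-i\omega}\zeta_k|\le4c_0|\zeta_k|/N$. Consequently
$$|\zeta_k-e^{-i\omega(k-1)}\zeta_1|\le5c_0|\zeta_1|\qquad(k\le N).$$
Also $a+b\le c_0/(\ell N)\le a/\omega$, so $a/\omega\le|\zeta_1|\le2a/\omega$.

It follows that, for some fixed phase $\vartheta$, the ratio $\psi(k)/|\zeta_1|$ is within $O(\sqrt{c_0})$ of $\cos(\omega t+\vartheta)$ whenever $|t-k|\le K$. Moreover $\int_0^N|\cos(\omega t+\vartheta)|\,dt\ge N/\pi$. This gives (i) and $\Psi\asymp a/\omega$.

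The sum in (ii) is $O(\omega N|\zeta_1|)=O(aN)$. Since $\ell K\cdot aN\le2\ell BN\le2c_0$, (ii) holds too. As $\ell N\Psi\asymp\omega N$, Lemma B.3 proves (B.8).

**Conclusion.** Rewrite (B.8) as
$$\mathrm{Err}\gtrsim\sigma^2(aN)(\Lambda KB)(\ell NB).$$
We have $\sigma^2aN\gtrsim\varepsilon_1$. By (B.4), $\Lambda KB=\min\{LKB/2,c_0\}\gtrsim\min\{1,\kappa/R^2\}$. Since $NB\ge aNK/2\gtrsim KU$, also $\ell NB=\min\{LNB/2,c_0\}\gtrsim\min\{1,\kappa/R\}$. The product of these three bounds is $\varepsilon_1\min\{1,\kappa/R^2,\kappa^2/R^3\}$.

**The FedAc output.** Consider $\bar x_T-\bar p_T=\bar x_{T-1}-b\bar g_{T-1}$. In Lemma B.1 it equals $(1-bh)x_{T-1}$. In the slow case, $b\mu\le1/4$. In the divergent case, one of $h\in\{L/2,L\}$ has $|1-bh|\ge1/3$.

In Lemma B.3, (ii) gives $b\le\psi(1)\le1/(\ell n)$. So in the first coordinate,
$$|\bar p_T|\le|\bar x_T-\bar x_{T-1}|+b|\bar g_{T-1}|\le A(2+\ell N\Psi)/(\ell n).$$
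Every application above has $\ell N\Psi\gtrsim c_0$. For large $n_0$, this bound is therefore at most half the right side of (B.3). ∎

## C Proof for Nested Momentum

We prove the upper bound in Theorem 4. If $R<4\kappa\iota$, it follows from Theorem 1, since depth $\nu$ contains depth one.

Otherwise take $\eta^{(\nu)}=\eta=2\iota/(\mu T)$ and set the other step sizes to zero. Let every $\beta^{(i)}$ equal $\beta=1-\theta$, with $\theta=10\nu\kappa\eta L\le1$. Translate so that $x_*=0$.

We have $\varphi(K)\le\eta(\theta K)^\nu$ and $LK\varphi(K)\le\eta LK\le1/2$. Within a round, $x_t^m-\bar x_t=-\sum_j\varphi(t-j)(g_j^m-\bar g_j)$. The argument of Lemma A.1 gives
$$\mathbb Es_t^2\le s^2:=4\eta^2\sigma^2K(\theta K)^{2\nu}.$$

The point $z_t=\bar x_t-(\eta\beta/\theta)\sum_{i=1}^\nu\bar u^{(i)}_{t-1}$ satisfies $z_{t+1}=z_t-\eta\bar g_t$, by telescoping over $i$. Put $Z_t=\mathbb E\|z_t\|^2$ and $S_t=\mathbb E\,\mathbb E_m\|x_t^m-z_t\|^2$. An exact gradient step contracts by $1-\eta\mu$, so
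$$Z_{t+1}\le(1-\eta\mu)Z_t+\eta\mu\kappa^2S_t+\eta^2\sigma^2/M.\tag{C.1}$$

We show by induction that $Z_t\le b_t$ and $\kappa^2S_t\le b_t/4$, where
$$b_t=D^2(1-\eta\mu/2)^t+\frac{2\nu\eta\sigma^2}{\mu M}+8\kappa^2s^2.$$
Both hold at $t=0$, and (C.1) gives the inductive step for $Z$.

For $S$, write $\bar u_{t-1}^{(i)}=\sum_{j<t}\pi_i(t-1-j)\bar g_j$, where $\pi_i\le\theta$ is the mass function of $X_1+\dots+X_i$. Its generating function gives
$$\sum_{j<t}\pi_i(t-1-j)b_j\le\Big(\frac\theta{\theta-\eta\mu/2}\Big)^\nu b_t\le2b_t.$$
By the induction hypothesis, $\mathbb E\|G_j\|^2\le2L^2(Z_j+S_j)\le3L^2b_j$. Hence $\mathbb E\|\bar u_{t-1}^{(i)}\|^2\le12L^2b_t+2\theta\sigma^2/M$, and
$$\kappa^2S_t\le\Big(\frac{\kappa\nu\eta}\theta\Big)^2\Big(12L^2b_t+\frac{2\theta\sigma^2}M\Big)+\kappa^2s^2=0.12\,b_t+\frac{\nu\eta\sigma^2}{5\mu M}+\kappa^2s^2\le\frac{b_t}4.$$

Finally, $\mathrm{Err}\le L(Z_T+S_T)\le2Lb_T$. Substituting $\eta$ and $\theta K=20\nu\kappa^2\iota/R$ gives the claim. ∎

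## D Proof of Local Adam

### D.1 Preliminaries

We prove Theorem 5, using $q,s,w,G,F,\rho$ as defined in Appendix A. Let $\epsilon$ be a small absolute constant, fixed at the end. Until then, hidden constants do not depend on it. For small $c$,
$$\eta L,\ \theta K,\ \rho\le\epsilon,\qquad\theta\lesssim\eta L,\qquad(1-\beta_2)G_\infty^2/\lambda^2\le\epsilon\theta.$$

Put $P_t=H_t^{-1}\preceq I$, $\|\cdot\|_t=\|\cdot\|_{P_t}$ and $\|\cdot\|_{t*}=\|\cdot\|_{H_t}$. One step changes $\log(1+v/\lambda^2)$ by at most $\epsilon\theta$, both for a worker and for the mean. So $P_{t+1}=(1+O(\epsilon\theta))P_t$ entrywise. The preconditioner that worker $m$ uses in step $t-1$ is $P_t^m=(1+O(\epsilon\theta K))P_t$.

That worker's displacement is $\theta d_t^m$, where $d_t^m=P_t^mq_t^m$. With $e_t=w_t+\epsilon\theta K\|\bar q_t\|_t$,
$$\mathbb E_m\|d_t^m-\bar d_t\|^2\lesssim e_t^2,\qquad\|\bar d_t-P_t\bar q_t\|_{t*}\lesssim\epsilon\theta K(\|\bar q_t\|_t+w_t).\tag{D.1}$$

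Let $y_t$ attain the minimum in $f^{H_t}(z_t)$, and put $\zeta_t=H_t(z_t-y_t)$. Then $\nabla f^{H_t}(z_t)=\nabla f(y_t)=8\tau\zeta_t$. Let $\Gamma_t^2=\mathbb E_m\|\nabla f(x_t^m)-\nabla f(y_t)\|^2$.

Write $[X]^2=T^{-1}\sum_t\mathbb EX_t^2$. The sum is over $1\le t\le T$ for the momentum quantities $q,w,e,d$, and over $0\le t<T$ otherwise. Define
$$Q=[\|\bar q\|_t],\qquad\mathcal D=\theta Q^2+\theta[\|\zeta\|_t]^2+\eta[\Gamma]^2/L,\qquad\mathcal N=\eta^2\sigma^2\big(1/M+\rho\min\{1,\eta LK\}\big).$$
Call a term *negligible* if its expected time average is $O(\epsilon\mathcal D+\mathcal N)$. Since $\|G_t\|_t\le\Gamma_t+8\tau\|\zeta_t\|_t$,
$$\eta[\|G\|_t]^2/L\lesssim\mathcal D.\tag{D.2}$$
In particular, $\eta^2\|\bar g_t\|_t^2$ is negligible.

### D.2 Contraction

By (D.1), $s_t^2\lesssim\theta^2K\sum_je_j^2$, where the sum runs over the current round. So $[s]\lesssim\theta K[e]$. Inequality (A.1) still holds and gives $[w]\le\eta\sigma\sqrt K+\eta LK[s]$. As $\rho$ is small,
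$$[e]\lesssim\eta\sigma\sqrt K+\epsilon\theta KQ.\tag{D.3}$$
Put $J=\theta K(Q+[e])$. Using $\eta L(\theta K)^2=\rho\theta$ and $\theta K\lesssim\min\{1,\eta LK\}$, we obtain
$$[s]\lesssim J,\qquad[\|\bar d-P\bar q\|_{t*}]\lesssim\epsilon J,\qquad\theta J^2\lesssim\eta LJ^2\lesssim\epsilon\mathcal D+\mathcal N.\tag{D.4}$$

### D.3 Descent

Since $z_t=\bar x_t+\beta P_t\bar q_t$, we have $z_{t+1}=z_t-\eta P_t\bar g_t+r_t$, where
$$r_t=\theta(\bar d_{t+1}-P_{t+1}\bar q_{t+1})+(P_{t+1}-P_t)\bar q_{t+1}.$$
Here $[\|r\|_{t*}]\lesssim\epsilon\theta(J+Q)$, so $\|r_t\|_{t*}^2/(\epsilon\theta)$ is negligible. Using $y_t$ as a candidate in the next envelope gives
$$\frac{f^{H_{t+1}}(z_{t+1})-f^{H_t}(z_t)}{4\tau}\le(1+O(\epsilon\theta))\|\zeta_t-\eta\bar g_t\|_t^2-\|\zeta_t\|_t^2+O\Big(\frac{\|r_t\|_{t*}^2}{\epsilon\theta}\Big).$$
Also $\|\bar q_{t+1}\|_{t+1}^2\le(1+O(\epsilon\theta))\|\beta\bar q_t-\eta\bar g_t\|_t^2$. Let $A_t=f^{H_t}(z_t)/(4\tau)+\|\bar q_t\|_t^2$. Up to negligible terms,
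$$\mathbb E_tA_{t+1}-A_t\le-\theta\|\bar q_t\|_t^2-2\eta\langle G_t,\bar x_t-y_t\rangle-4\eta\beta\langle G_t,\bar d_t\rangle.\tag{D.5}$$
In the last term we replaced $P_t\bar q_t$ by $\bar d_t$. This costs $O(\epsilon\eta[\|G\|_t]J)$, which is negligible by (D.2) and (D.4).

**The first inner product.** The Hessian bounds imply
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/L-2\tau\|x-y\|^2$$
(Cheng & Glasgow, 2025, Lemma D.5). Apply this at $x_t^m$ and $y_t$, average over $m$, and use $\Gamma_ts_t\le\Gamma_t^2/(2L)+Ls_t^2/2$. Since $\bar x_t-y_t=P_t(\zeta_t-\beta\bar q_t)$,
$$\langle G_t-\nabla f(y_t),\bar x_t-y_t\rangle\ge\Gamma_t^2/(2L)-4\tau\|\zeta_t\|_t^2-4\tau\|\bar q_t\|_t^2-3Ls_t^2.$$
Moreover $\langle\nabla f(y_t),\bar x_t-y_t\rangle\ge6\tau\|\zeta_t\|_t^2-8\tau\|\bar q_t\|_t^2$. With $\theta=96\eta\tau$, the first two terms of (D.5) are therefore at most
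$$-\tfrac34\theta\|\bar q_t\|_t^2-\tfrac1{24}\theta\|\zeta_t\|_t^2-\eta\Gamma_t^2/L+6\eta Ls_t^2.$$
The last term here is negligible.

**The second inner product.** Repeating Lemma A.2 with weak convexity gives, for $t\ge1$,
$$\theta\langle G_t,\bar d_t\rangle\ge F_t-F_{t-1}-O\big(\theta Ls_te_t+\tau\theta^2(\|\bar d_t\|^2+e_t^2)+\tau s_{t-1}^2\mathbf 1_{K\mid t}\big),$$
$$\theta\langle G_t,\bar d_t\rangle\ge f(\bar x_t)-f(\bar x_{t-1})-\theta Ls_t\|\bar d_t\|-\tau\theta^2\|\bar d_t\|^2/2.$$
The indicator term comes from $f(\bar x_{t-1})\le F_{t-1}+\tau s_{t-1}^2/2$.

Multiply by $\eta/\theta=1/(96\tau)$ and average over time. The function values telescope to at least $-\Delta/(96\tau T)$. The terms in $\|\bar d_t\|^2$ are negligible, since $[\|\bar d\|]\lesssim Q+J$. By Section D.2, the remaining error in the first inequality is
$$O\big((\eta L\theta K+\theta^2K)[e]^2\big)\lesssim\rho\eta^2\sigma^2+\epsilon\mathcal D.$$
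By (D.3), (D.4) and Young's inequality, the remaining error in the second is
$$O\big(\eta L\theta K[e](Q+J)\big)\lesssim\epsilon^{-1}\rho(\eta LK)\eta^2\sigma^2+\epsilon\mathcal D+\mathcal N.$$

Use the better of the two and sum (D.5). The envelope decreases by at most $\Delta$ in total, and the term $\|\bar q_T\|_T^2$ in $A_T$ covers the last summand of $\theta Q^2$. Thus
$$\mathcal D\lesssim\Delta/(\tau T)+\mathcal N/\epsilon+\epsilon\mathcal D.$$
Fix $\epsilon$ small enough to absorb the last term. The left side of Theorem 5 is at most $64\tau^2\mathcal D/\theta$, and substituting $\eta=\theta/(96\tau)$ completes the proof. ∎

## E Failure of Minibatch SGDM

We prove Proposition 3 with noiseless instances, on which the method is $R$ steps of (3.2) with $b=0$. By Lemma B.1 with $T=R$, we may assume $\mu R\varphi(R)\ge1/4$ and $aL\le16$. Since $\varphi(R)\le a\min\{R,1/\theta\}$,
$$a\mu\ge1/(4R^2),\qquad\theta\le4caL\le64c.$$
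Let $I=[\sqrt{aL}/20,\sqrt{aL}/10]$. We take $c$ small, so that $\kappa\ge1/c$ is large.

**Case $\theta R\le1$.** The interval $I$ has length at least $\sqrt\kappa/(40R)$, so it contains a multiple $\omega$ of $\pi/R$. The curvature $h=(1+\beta-2\sqrt\beta\cos\omega)/a$ lies in $[L/1000,L/50]$. On $hx^2/2$, the characteristic roots are $\sqrt\beta e^{\pm i\omega}$. Hence $|x_R|=\beta^{R/2}D\gtrsim D$.

**Case $\theta R>1$.** Choose $\omega\in I$ of the form $2\pi/n$ with $n$ an integer, and identify $\mathbb R^2$ with $\mathbb C$. As in Goujaud et al. (2023), the cycle $x_t=\varrho e^{i\omega t}$ solves the heavy-ball recursion if the gradient at $x_t$ is
$$(\ell-i\theta\sin\omega/a)\,x_t,\qquad\ell=(1+\beta)(1-\cos\omega)/a\in[L/1000,L/50].$$

A smooth bump of radius $r$ can have any prescribed gradient $v$ at its center, with Hessian $O(|v|/r)$. Add disjoint bumps of radius $\varrho\omega/4$ to $\ell|x|^2/2$ at the points of the cycle, to produce the gradients above. Their Hessians are $O(\theta/a)=O(cL)$, which is at most $\ell/2$.

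To enter the cycle from rest, add a coordinate $z$ with potential $\mu z^2$ and $z_0=D/2$. Since $2a\mu\le32/\kappa\le\theta$, expanding the update shows that its energy $\mu z_t^2+\beta p_t^2/(2a)$ falls by at least $\theta p_{t+1}^2/(2a)$ at each step. The first step then gives $|z_t|\le(1-\theta a\mu)z_0$ for all $t\ge1$.

Place one more bump at $(x_0,z_0)$, of radius $r=\theta a\mu z_0\gtrsim D/R^3$ and with gradient $(-\beta(x_0-x_{-1})/a,\,0)$. It supplies the missing initial velocity and is never visited again. Its Hessian is at most $\mu$ if $\varrho$ is a small constant times $a\mu r$, which allows $\varrho\gtrsim D/R^5$.

The resulting function satisfies Assumption 2 and is minimized at the origin. Since $|x_R|=\varrho$, the error is at least $\mu\varrho^2/2\gtrsim\mu D^2/R^{10}$. ∎
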